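# Exact bang counts and two frequency thresholds for the fastest synchronisation of weakly damped, weakly driven Liénard oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A force bounded by $K$ can bring a Liénard oscillator onto its limit cycle in a finite time. We study the fastest connection when $K$ and the damping coefficient $\mu$ are small and the oscillator starts at rest, with amplitude in a fixed compact range away from zero. The answer depends on the ratio $\Omega$ between the highest frequency met on the way and the frequency of the cycle. Below an explicit threshold $\Omega_2$, we prove that the critical trajectories, which end at the extreme points of the cycle, are globally optimal and give the exact number of bangs. For any $\Omega$, their count is exceeded by at most one half-turn. When $\mu/K$ is bounded, we obtain the critical curves and the minimum time in closed form, the latter with absolute error $O(\sqrt K)$. In that regime, optimal detours and coexisting optimal protocols appear above a lower threshold $\Omega_1$, and the critical trajectories stop being optimal above $\Omega_2$. For a sinusoidal cycle, $\Omega_1=\pi/(\pi-2)$ and $\Omega_2\simeq8.2$. For the weakly damped van der Pol oscillator, the exterior count is proved on any bounded range of force bounds and amplitudes.

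## I. Introduction

A self-oscillator left to itself approaches its limit cycle but never reaches it [1]. An external force can complete the approach in a finite time, which matters most when the damping is weak and the relaxation slow. Such shortcuts were designed in Ref. [2], and their work was minimised in Ref. [3].

Ríos-Monje, Plata, Guéry-Odelin and Prados [4] asked for the shortest connection under a bound $K$ on the force. They showed that the optimal force is bang-bang for the whole Liénard class. They also singled out the critical trajectories, which end at the extreme points of the cycle. In their computations for the van der Pol oscillator with $\mu=0.1$, the number of bangs changes precisely where the initial point crosses a critical trajectory. This rule rests on numerical evidence for one oscillator, and analytical expressions for the critical curves were left as an open problem.

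The closest rigorous work is of two kinds. Switching curves for steering Liénard systems to an equilibrium are a classical subject [5–7]. For weak forces, averaging gives the minimum time to leading order [8,9], and a force of dry-friction type is optimal to that order [8,10]. Ovseevich similarly found the leading behaviour of the number of switchings for the pendulum [11]. Leading-order results cannot test the rule of Ref. [4], because the connection involves of order $1/K$ bangs and the rule concerns a single one.

Here we reach that precision for weakly damped, weakly driven Liénard oscillators with bounded initial amplitude. We attach to every protocol its *lag*, the number of half-turns by which it falls behind dry friction, and express its duration through the lag. All protocols can then be compared at once. This proves the rule of Ref. [4] below an explicit frequency threshold. For bounded $\mu/K$, it also shows that the threshold is sharp and gives the critical curves and the minimum time in closed form.

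We first set up the problem and state the results. We then apply them to the van der Pol and Duffing–van der Pol oscillators. The proofs are in the Appendix.

## II. Model

Consider

$$\ddot x+\mu h(x)\dot x+V'(x)=F(t),\qquad |F(t)|\le K, \tag{1}$$

with $\mu,K>0$. The functions $h$ and $V$ are smooth and even, and $V'(x)>0$ for $x>0$. We write $y=\dot x$ and define the amplitude $a$ of a phase point by $V(a)=y^2/2+V(x)$. The undamped, undriven motion has speed $v_a(x)=\sqrt{2[V(a)-V(x)]}$. Its half-period and its dissipation integral are

$$\Theta(a)=\int_{-a}^{a}\frac{dx}{v_a(x)},\qquad D(a)=\int_{-a}^{a}h(x)\,v_a(x)\,dx. \tag{2}$$

We assume that $D$ has a single positive zero $A_0$, and that $D'(A_0)>0$. For small $\mu$ there is then a stable limit cycle $\Gamma$, which crosses the $x$-axis at $\pm A$, with $A=A_0+O(\mu^2)$.

Let $T(a)$ be the minimum time needed to reach $\Gamma$ from $(a,0)$. We set $\sigma=+1$ for exterior points, $a>A$, and $\sigma=-1$ for interior points. A *half-turn* is the motion between consecutive zeros of $y$. The last one is cut short on arrival, and is counted as well. The force *pushes* when $Fy>0$ and *brakes* when $Fy<0$. By *dry friction* we mean

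$$F=-\sigma K\operatorname{sgn}y, \tag{3}$$

which brakes outside the cycle and pushes inside it.

Let $P(a)$ be the amplitude after a complete half-turn of dry friction. The critical amplitudes are

$$c_0=A,\qquad c_{n+1}=P^{-1}(c_n). \tag{4}$$

These are the critical curves $x_{cn}(K)$ and $\hat x_{cn}(K)$ of Ref. [4], and dry friction from $(c_n,0)$ is a critical trajectory. We interpolate them by a continuous *index* $s(a)$. It is affine between $c_0$ and $c_1$, and satisfies

$$s(c_0)=0,\qquad s(a)=s(P(a))+1. \tag{5}$$

Thus $s(c_n)=n$, and dry friction needs $\lceil s(a)\rceil$ half-turns.

Suppose that a protocol has $m$ half-turns, starting at amplitudes $a_0=a,a_1,\dots,a_{m-1}$. Its lags and its total lag are

$$\ell_j=s(a_j)-s(a_{j-1})+1,\qquad L=\sum_{j=1}^{m-1}\ell_j. \tag{6}$$

We shall also use Pontryagin's Maximum Principle [4,12]. Along an optimal trajectory there are a nonvanishing costate $(p_1,p_2)$, normal to $\Gamma$ at the final time, and a constant $\lambda\ge0$, such that

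$$F=K\operatorname{sgn}p_2,\qquad \dot p_2=-p_1+\mu h(x)p_2,\qquad p_1y+p_2\dot y=\lambda. \tag{7}$$

## III. Main results

The results involve one function determined by the shape of the cycle. Put $\Theta_0=\Theta(A_0)$, and let

$$\tau(u)=\int_{-A_0}^{-A_0+2A_0u}\frac{dx}{v_{A_0}(x)},\qquad 0\le u\le1, \tag{8}$$

be the time taken to cover a fraction $u$ of a swing. Let $g$ be the continuous 1-periodic extension of $\tau(u)-\Theta_0u$.

Let $\Theta_{\min}(a)$ be the minimum of $\Theta$ between $A_0$ and $a$. We define the frequency ratio and two thresholds by

$$\Omega(a)=\frac{\Theta_0}{\Theta_{\min}(a)},\qquad 1-\frac1{\Omega_1}=\min_{0<u<1}\frac{\tau'(u)}{\Theta_0},\qquad 1-\frac1{\Omega_2}=\min_{0<u\le1}\frac{\tau(u)}{\Theta_0u}. \tag{9}$$

The derivative $\tau'$ is symmetric about $1/2$, decreases strictly on $(0,1/2)$ and diverges at $0$. Hence $1<\Omega_1<\Omega_2<\infty$.

The thresholds describe the shape of

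$$\psi(u)=\Theta_{\min}\,u+g(u). \tag{10}$$

For $\Omega\le\Omega_1$, $\psi$ is strictly increasing. For $\Omega>\Omega_1$, it has one local maximum and one local minimum in each period, at $1-u_m$ and $u_m\in(1/2,1)$ respectively. There is then a unique $u_c\in(u_m-1,1-u_m)$ with $\psi(u_c)=\psi(u_m)$. Since $\psi(0)=0$, we have $u_c<0$ exactly when $\psi(u_m)<0$, that is, when $\Omega>\Omega_2$.

Fix a compact interval $I\subset(0,\infty)$ with $A_0$ in its interior, and numbers $\eta>0$ and $\nu<\infty$. There is $\varepsilon_0>0$ such that results 1–3 hold whenever $\varepsilon\equiv K+\mu\le\varepsilon_0$ and $a\in I\setminus\{A\}$. All error terms are uniform in $a$, $K$ and $\mu$.

**1. Number of bangs.** For any ratio $\mu/K$, every optimal protocol has $0\le L<1$. It therefore uses $\lceil s\rceil$ or $\lceil s\rceil+1$ half-turns. If $\Omega(a)\le\Omega_2-\eta$, it uses exactly $\lceil s\rceil$, and the following holds.

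- For $a$ strictly between $c_{n-1}$ and $c_n$, it has $n+1$ bangs outside the cycle and $n$ bangs inside.
- For $a=c_n$, the critical trajectory, with $n$ bangs, is the only optimal trajectory.

**2. Critical curves and minimum time.** If $\mu\le\nu K$, then

$$s(a)=\int_{A_0}^{a}\frac{V'(b)\,db}{2\sigma Kb+\mu D(b)}+O(K). \tag{11}$$

The $n$th critical curve is obtained by setting $s=n$. The minimum time is

$$T(a)=\int_{A_0}^{a}\frac{\Theta(b)V'(b)\,db}{2\sigma Kb+\mu D(b)}+\min_{0\le\ell\le1}\big[\Theta_{\min}(a)\,\ell+g(s+\ell)\big]+O(\sqrt K). \tag{12}$$

Here $s$ may be replaced by the integral in Eq. (11). The duration of dry friction is given by the same formula with $\ell=0$.

**3. The two transitions.** Let $\mu\le\nu K$.

(i) If $\Omega\le\Omega_1$, every optimal protocol has $L\le\eta$, and dry friction is optimal up to a time $O(\sqrt K)$.

(ii) If $\Omega\ge\Omega_1+\eta$, write $s=k+u$, with $k$ an integer and $u_c\le u<u_c+1$. For $u_c+\eta\le u\le u_c+1-\eta$, every optimal protocol satisfies

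$$|L-\max(u_m-u,0)|\le\eta. \tag{13}$$

The lag is gathered where the frequency is highest:

$$\sum_j\ell_j\,[\Theta(a_j)-\Theta_{\min}(a)]=O(\sqrt K). \tag{14}$$

Moreover, two different optimal protocols start from some amplitude whose index is within $\eta$ of $k+u_c$.

(iii) If $\Omega\ge\Omega_2+\eta$, every optimal protocol has $k+1$ half-turns for $u$ in the range stated in (ii). The count therefore changes near $s=k+u_c$, with $u_c<0$, instead of at $s=k$. A critical trajectory starting where $\Omega\ge\Omega_2+\eta$ exceeds the minimum time by an amount bounded away from zero.

For the van der Pol oscillator, the force bound need not be small.

**4. Exterior phase diagram of the van der Pol oscillator.** Let $V=x^2/2$, $h=x^2-1$ and $R>2$. There is $\mu_0(R)>0$ such that the following holds for all $\mu\le\mu_0$, $K\le R$ and $A<a\le R$. If $c_{n-1}<a<c_n$, every optimal protocol has $n+1$ bangs. If $a=c_n$, the critical trajectory is the only optimal one.

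## IV. Analysis of two oscillators

### A. Van der Pol oscillator: critical curves and synchronisation time

Here $A_0=2$, $\Theta\equiv\pi$, $D(a)=\pi a^2(a^2-4)/8$ and $\tau(u)=\arccos(1-2u)$. Since $\Omega\equiv1$, neither transition occurs. For small $K$ and bounded $\mu/K$, result 2 gives

$$s=\int_2^a\frac{db}{2\sigma K+\frac{\pi\mu}{8}\,b(b^2-4)}+O(K), \tag{15}$$

$$T=\pi\lfloor s\rfloor+\arccos\big(1-2(s-\lfloor s\rfloor)\big)+O(\sqrt K). \tag{16}$$

These formulas hold on both sides of the cycle. For $\mu\ll K\ll1$ they reduce to $T\simeq\pi|a-2|/(2K)$. The profile in Eq. (16) has a square-root singularity at each integer $s$, which is where Ref. [4] observed a loss of smoothness of the minimum time.

### B. Duffing–van der Pol oscillator: optimal detours

Now take $V=x^2/2+\gamma x^4/4$, with $\gamma>0$, and $h=x^2-1$. Then $D(a)$ is a positive multiple of $a^2\langle\xi^2\rangle-1$, where the average over $|\xi|<1$ has weight

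$$\sqrt{(1-\xi^2)\,[1+\gamma a^2(1+\xi^2)/2]}.$$

The logarithmic derivative of this weight with respect to $a$ increases with $\xi^2$. So $\langle\xi^2\rangle$ is nondecreasing in $a$, and our assumption on $D$ holds.

The half-period decreases to zero as $a$ grows. Outside the cycle we therefore have $\Theta_{\min}=\Theta(a)$, and both thresholds are passed at finite amplitudes. As $\gamma\to0$ the cycle becomes sinusoidal, and

$$\Omega_1\to\frac{\pi}{\pi-2}\simeq2.75,\qquad \Omega_2\to\Big(1-\frac{2}{\pi\sin\vartheta}\Big)^{-1}\simeq8.2, \tag{17}$$

where $\vartheta\simeq2.331$ solves $\tan(\vartheta/2)=\vartheta$.

Over a few neighbouring critical intervals, the duration of dry friction is a constant plus $\psi(s)$, up to $O(\sqrt K)$. For $\Omega>\Omega_1$ this function has decreasing stretches, so a state farther from the cycle can arrive earlier. The farther state spends its extra fraction of a swing at high frequency, and it meets the cycle at a more favourable phase.

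The optimal protocol takes advantage of this. Near the start it pushes for a while, so as to join the dry-friction trajectory of the farther state. The profile $\psi(s)$ is thereby replaced with $\min_{u\ge s}\psi(u)$, which has one plateau in each period. The saving is of order one, in a total time of order $1/K$. Two optimal protocols coexist near the lower edge of each plateau. In Ref. [4], coexistence was found only inside the cycle.

The overtaking is analogous to the Mpemba effect [13], a version of which has been reported for synchronisation [14]. The detour is analogous to precooling a system in order to heat it faster [15].

## V. Conclusions

For small damping and force, and amplitudes in a fixed compact range, we have proved that the critical trajectories count the bangs exactly below the threshold $\Omega_2$, and to within one half-turn in general. For bounded $\mu/K$ the threshold is sharp, and the minimum time reduces to two quadratures and a minimisation in one variable. In that regime, a lower threshold $\Omega_1$ marks where dry friction ceases to be optimal up to a vanishing error.

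The results are perturbative in the damping, and we have not computed $\varepsilon_0$ or $\mu_0$. They do not cover initial points arbitrarily far away or close to the origin. In particular, they do not give the maximum number of bangs over the whole plane, nor the values $K_{cn}$ of Ref. [4], which are defined through the whole $x$-axis.

## Appendix: Derivation of results 1–4

We fix a compact interval $I'\subset(0,\infty)$ whose interior contains $I$, and work on a neighbourhood of $I'$. The interval $I$ may be enlarged slightly when needed. The letters $c,C$ denote positive constants independent of $K$, $\mu$ and $a$, and $f_1\asymp f_2$ means $cf_2\le f_1\le Cf_2$. By the symmetry $(x,F)\to(-x,-F)$, each half-turn may be taken to run from left to right.

### 1. The half-turn map

Apply a constant force $f$ from $(-a,0)$. Let $\Pi(a;f,\mu)$ be the next turning point and $\theta(a;f,\mu)$ the time taken to reach it. Both are smooth near $f=\mu=0$, because the undamped orbit crosses the axis transversally. Reversing time and reflecting $x$ changes $(f,\mu)$ into $(-f,-\mu)$. With $b=\Pi(a;f,\mu)$, this gives

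$$\Pi(b;-f,-\mu)=a,\qquad \theta(b;-f,-\mu)=\theta(a;f,\mu). \tag{A1}$$

The energy balance is $V(b)-V(a)=f(a+b)-\mu\int hy\,dx$, so

$$\Pi(a;f,\mu)=a+\frac{2fa-\mu D(a)}{V'(a)}+O(f^2+\mu^2). \tag{A2}$$

The smooth function $[a-\Pi(a;0,\mu)]/\mu$ equals $D/V'$ at $\mu=0$. It therefore has a single simple zero $A(\mu)$, which gives the limit cycle. By Eq. (A1), $A$ is even in $\mu$, so $A=A_0+O(\mu^2)$.

Write $P(a)$ and $\theta(a)$ for the values at $f=-\sigma K$, and put $\delta(a)=\sigma[a-P(a)]$. For $\sigma(a-A)\ge0$,

$$\delta\asymp K+\mu|a-A|,\qquad P'-1=O(\varepsilon),\qquad P''=O(\varepsilon),\qquad \|\theta-\Theta\|_{C^1}=O(\varepsilon). \tag{A3}$$

Define $U=\theta(c_1)\,s$ between $c_0$ and $c_1$, and extend it by

$$U(a)=U(P(a))+\theta(a). \tag{A4}$$

Then $U(c_n)$ is exactly the duration of the critical trajectory. Equations (5) and (A4) also define $s$ and $U$ one step across the cycle, where $-1\le s\le0$. Both functions are continuous and piecewise smooth. We claim that

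$$\sigma s'(a)\,\delta(a)=1+O(\varepsilon),\qquad \frac{dU}{ds}=\Theta(a)+O(\varepsilon). \tag{A5}$$

Both relations hold between $c_0$ and $c_1$, because $\delta'=O(\varepsilon)$. Next, $\delta(P(a))=P'(\xi)\delta(a)$ for some $\xi$ between $a$ and $P(a)$. Hence

$$\frac{s'(a)\,\delta(a)}{s'(P(a))\,\delta(P(a))}=\frac{P'(a)}{P'(\xi)}=1+O(\varepsilon\delta(a)).$$

The sum of $\delta$ along an orbit of $P$ in $I'$ is bounded, which proves the first relation. Differentiating Eq. (A4) then shows that $dU/ds-\Theta$ changes by $O(\varepsilon\delta(a))$ between $P(a)$ and $a$. The same sum proves the second.

### 2. Duration of an arbitrary protocol

Let $X(a,\varphi)$ be the position on the undamped orbit from $(-a,0)$ at time $\varphi\,\Theta(a)/\pi$. We use $(a,\varphi)$ as coordinates in phase space. With $G=F-\mu hy$,

$$\dot a=Gy/V'(a),\qquad \dot\varphi=\pi/\Theta(a)+G\,\partial_y\varphi .$$

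Thus $\varphi$ increases for every admissible force, and a complete half-turn corresponds to $0\le\varphi\le\pi$. Taking $\varphi$ as the independent variable gives $da/d\varphi=Z(a,\varphi,F)$, where

$$Z=O(\varepsilon),\qquad \partial_aZ=O(\varepsilon),\qquad \partial_FZ=(1+O(\varepsilon))\,\partial_\varphi X/V'(a).$$

The ratio $\partial_\varphi X/\sin\varphi$ is smooth and positive. Consider two trajectories with forces $F$ and $\tilde F$. By variation of constants, their difference $z=\tilde a-a$ obeys

$$(1+O(\varepsilon))\,z(\varphi)=z(0)+\frac1{V'(a)}\int_0^\varphi(1+O(\varepsilon))(\tilde F-F)\,\partial_\varphi X\,d\varphi' \tag{A6}$$

on $[0,\pi]$. On the right, $a$ may be frozen at any value within $O(\varepsilon)$ of $a(0)$.

*Complete half-turns.* Compare an arbitrary half-turn, from amplitude $a$ to amplitude $b$, with dry friction from $a$. The force difference is $\sigma w$, with $0\le w\le2K$. Equations (A5) and (A6) give

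$$\sigma[b-P(a)]\asymp\ell\,\delta(a)\asymp\int_0^\pi w\sin\varphi\,d\varphi. \tag{A7}$$

So $\ell\ge0$, with equality only for dry friction. Also, $\max|z|\le C\ell\delta\le CK$.

The durations $\int d\varphi/\dot\varphi$ differ by at most $C(\max|z|+\int w\,d\varphi)$. Splitting off an interval of length $\alpha\le1$ at each end, we get

$$\int_0^\pi w\,d\varphi\le4K\alpha+\frac C\alpha\int_0^\pi w\sin\varphi\,d\varphi .$$

Optimising over $\alpha$ shows that the half-turn lasts

$$\theta(a)+O\big(\sqrt{K\,\delta(a)\,\ell}\,\big). \tag{A8}$$

*The last half-turn.* Let it start at index $r>0$. If we prolong it along $\Gamma$ with $F=0$, we obtain a complete half-turn with lag $1-r$. Hence $r\le1$. Since $r=s+L-(m-1)$,

$$m=\lceil s+L\rceil. \tag{A9}$$

Now apply Eq. (A6) with $\Gamma$ as the reference trajectory. Initially,

$$\sigma z(0)=r\,|c_1-c_0|=(1+O(\varepsilon))\,2KA_0r/V'(A_0).$$

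So $z$ cannot vanish before $X(A_0,\varphi)$ has covered a fraction $(1-C\varepsilon)r$ of the swing. Under dry friction, $z$ vanishes at a fraction $(1+O(\varepsilon))r$. Covering a fraction $u$ takes a time $(1+O(\varepsilon))\tau(u)$, and $\tau$ is Hölder continuous with exponent $1/2$. Therefore

$$t_{\rm last}\ge\tau(r)-C\sqrt{\varepsilon r},\qquad t_{\rm last}^{\rm dry}\le\tau(r)+C\sqrt{\varepsilon r}. \tag{A10}$$

*The total time.* By Eqs. (A4) and (A5),

$$\theta(a_{j-1})=U(a_{j-1})-U(a_j)+\ell_j\,[\Theta(a_j)+O(\varepsilon)].$$

By Eq. (A7), $\delta(a_{j-1})\le\sigma(a_{j-1}-a_j)+C\varepsilon\ell_j$, so $\sum_j\delta(a_{j-1})\le C(1+\varepsilon L)$. The Cauchy–Schwarz inequality then bounds the sum of the errors in Eq. (A8) by $C(\sqrt{\varepsilon L}+\varepsilon L)$. Every protocol that stays in $I'$ thus has duration

$$t_f\ge U(a)+\sum_j\ell_j\Theta(a_j)+g(s+L)-C\big(\sqrt{\varepsilon L}+\varepsilon L+\sqrt{\varepsilon r}\big). \tag{A11}$$

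If its last half-turn uses dry friction, the reverse inequality holds with the opposite sign of the error. A trial protocol that happens to touch $\Gamma$ earlier only improves this upper bound.

*Confinement.* Dry friction gives $T(a)\le U(a)+C$. Suppose that a protocol leaves $I'$, and let $a'$ be its first turning amplitude after its last return. By Eq. (A11), the remaining motion takes at least $U(a')-C$. Since $U(a')-U(a)\ge c/\varepsilon$, this protocol is slower than dry friction.

We may therefore restrict attention to $I'$, and optimal protocols exist by Filippov's theorem [12]. For them, Eq. (A11) gives $L\le C$. Then $s(a_j)\le s(a)+C$, so $\Theta(a_j)\ge\Theta_{\min}(a)-C\varepsilon$. Consequently, the lag $L$ and final index $r$ of any optimal protocol satisfy

$$T(a)\ge U(a)+\Theta_{\min}L+g(s+L)-C\big(\sqrt{\varepsilon L}+\sqrt{\varepsilon r}\big). \tag{A12}$$

### 3. Result 1: number of bangs

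*The lag is less than one.* Suppose that an optimal protocol has $L\ge1$.

If $\ell_{m-1}>1$, then $s(a_{m-2})<r$. Dry friction from $a_{m-2}$ takes at most $\tau(r)+C\sqrt\varepsilon$. The given protocol takes at least $\Theta_0+\tau(r)-C\sqrt\varepsilon$ from there, a contradiction.

If $\ell_{m-1}\le1$, the accumulated lag reaches $L-1$ within the first $m-2$ half-turns. Follow the protocol up to the half-turn in which this happens. In that half-turn, mix its force with dry friction so that the accumulated lag becomes exactly $L-1$. Use dry friction afterwards. The new protocol has the same $r$, and $g$ is periodic. By Eq. (A11) and its reverse, it saves at least $\min_{I'}\Theta-C\sqrt\varepsilon>0$. This is again a contradiction.

So $L<1$, and Eq. (A9) gives the bound on the number of half-turns.

*Critical trajectories are optimal.* Let $a=c_n$ and $\Omega\le\Omega_2-\eta/2$. Suppose that an optimal protocol has $0<L<1$, so that $r=L$. The definition of $\Omega_2$ and the bound $\tau(L)\ge c\sqrt L$ give

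$$\psi(L)=\tau(L)-\Big(1-\frac1\Omega\Big)\Theta_0L\ge\Big(1-\frac{1-1/\Omega}{1-1/\Omega_2}\Big)\tau(L)\ge c\sqrt L.$$

By Eq. (A12), $T\ge U(c_n)+(c-C\sqrt\varepsilon)\sqrt L>U(c_n)$. This is impossible, since the critical trajectory takes exactly $U(c_n)$.

Hence $L=0$ and $r=1$. Every half-turn, including the prolonged last one, has zero lag. By Eq. (A7), the protocol is the critical trajectory.

*They cannot be crossed.* Let $n-1<s(a)<n$ and $\Omega(a)\le\Omega_2-\eta$. Since $c_n-a=O(\varepsilon)$, the preceding step applies at $c_n$. Suppose that an optimal trajectory from $a$ has $n+1$ half-turns. At $\varphi=0$ it is closer to $\Gamma$ than the critical trajectory from $c_n$, and at $\varphi=n\pi$ it is farther. So the two meet.

Follow the critical trajectory to the meeting point and the other one afterwards. This gives a second optimal trajectory from $c_n$, contrary to uniqueness. Therefore $m=n$.

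*From half-turns to bangs.* We use the classical interlacing argument [5]. Suppose first that $\lambda>0$ in Eq. (7). At a zero of $y$ we have $p_2\dot y=\lambda$, so the force brakes just before it and pushes just after it. At a zero of $p_2$ we have $y\dot p_2=-\lambda$, so every switch goes from pushing to braking. Each complete half-turn thus contains exactly one switch. These facts hold for any $K$.

The last bang must be dry friction, because by Eq. (A6) the opposite force cannot close the distance to $\Gamma$. The last half-turn therefore contains one switch outside the cycle and none inside. This gives $m+1$ and $m$ bangs, respectively.

If $\lambda=0$, the zeros of $p_2$ and $y$ coincide, since $|V'|>K$ at the turning points. Transversality gives $K|p_2(t_f)|=\lambda=0$. The protocol is then dry friction ending at an extreme point of $\Gamma$, as noted in Ref. [4], and $a=c_m$. This completes the proof.

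### 4. Result 2: critical curves and minimum time

We first show that

$$T(a)=U(a)+\min_{0\le\ell\le1}[\Theta_{\min}\ell+g(s+\ell)]+O(\sqrt K). \tag{A13}$$

The lower bound is Eq. (A12). For the upper bound, note that $\delta\asymp K$ when $\mu\le\nu K$. By Eq. (A7), one half-turn can produce any lag between $0$ and some $c>0$. A fixed number $M$ of half-turns can thus produce any lag $\ell\in[0,1]$.

Let $\Theta_{\min}$ be attained at $a_*$. If $s(a_*)>M+2$, use dry friction until the index is within one of $s(a_*)$, gather the lag $\ell$ there, and resume dry friction. The reverse of Eq. (A11) gives the upper bound. Otherwise, $\Theta_{\min}=\Theta_0+O(K)$. Since $\Theta_0u+g(u)$ is increasing, $\ell=0$ then attains the minimum up to $O(K)$, and dry friction suffices.

It remains to evaluate $s$ and $U$. We use the cancellation of alternate orders familiar from symmetric numerical integrators [16]. Fix the ratio $\mu/K$, allow $K$ to take either sign, and put $B(b)=[2\sigma b+(\mu/K)D(b)]/V'(b)$. This function is bounded away from zero on the range in use. Define

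$$E_1(a,K)=\frac1K\int_{P(a)}^a\frac{db}{B}-1,\qquad E_2(a,K)=\frac1K\int_{P(a)}^a\frac{\Theta\,db}{B}-\theta(a).$$

Both functions are smooth, and they vanish at $K=0$ by Eq. (A2). Equation (A1) gives $E_i(P(a),-K)=E_i(a,K)$, so their terms linear in $K$ also vanish. Thus $E_i=O(K^2)$, uniformly for $0\le\mu/K\le\nu$.

Between $c_0$ and $c_1$, the integrals in Eqs. (11) and (12) differ from $s$ and $U$ by $O(K)$, because $A-A_0=O(K^2)$. Summing $E_i$ over $O(1/K)$ half-turns extends this estimate to all of $I$. Finally, an error $O(K)$ in $s$ changes $g$ by $O(\sqrt K)$. The formula for dry friction is Eq. (A11) and its reverse with $L=0$.

### 5. Result 3: the two transitions

Comparing Eqs. (A11) and (A13) gives Eq. (14). Comparing Eqs. (A12) and (A13) shows that every optimal protocol satisfies

$$\psi(s+L)\le\min_{u'\ge s}\psi(u')+C\sqrt K. \tag{A14}$$

For $\Omega\le\Omega_1$, the only minimiser is $s$. For $\Omega>\Omega_1$ and $u_c<u<u_c+1$, the only minimiser is $k+\max(u,u_m)$. In the stated ranges, $\Omega$ and $s$ modulo one vary over compact sets. So $s+L$ approaches the minimiser uniformly as $K\to0$, which proves (i) and Eq. (13).

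In case (iii), $\max(u,u_m)$ stays in a compact subset of $(0,1)$, and Eq. (A9) gives $m=k+1$. At a critical amplitude, Eq. (A13) gives $T-U=\psi(u_m)+O(\sqrt K)\le-c$. This proves (iii).

To prove coexistence, consider the amplitudes with $|s-k-u_c|\le\eta'$, for a small $\eta'\le\eta$. On this interval $\Omega$ varies by $O(K)$. By Eq. (A14), each optimal protocol has $s+L-k$ close to $u_c$ or close to $u_m$. For small $K$, only the first type occurs at one end of the interval, and only the second at the other.

By Eq. (A10), an optimal protocol arrives at the unwrapped phase

$$\varphi_f=\pi\,[\,s+L+g(s+L)/\Theta_0\,]+O(\sqrt K).$$

The bracket is strictly increasing in $s+L$, so a gap separates the arrival phases of the two types.

The function $T$ is lower semicontinuous, by compactness of the set of trajectories. It is also upper semicontinuous. Indeed, an optimal force applied from a nearby initial point ends near $\Gamma$, and by Eq. (A6) dry friction closes a small distance in a short time. Limits of optimal trajectories are therefore optimal, and each type occurs on a closed set of amplitudes. These two nonempty closed sets cover an interval, so they intersect.

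### 6. Result 4: the van der Pol oscillator

Since $\Omega\equiv1$, result 1 settles the case $K,\mu\le\varepsilon_0/2$. Now let $\varepsilon_0/2\le K\le R$. In this subsection, constants depend on $R$. Comparison with the harmonic oscillator gives $c_n=2+2Kn+O(\mu)$. Only boundedly many half-turns are therefore involved, and all the trajectories below stay bounded for small $\mu$.

Put $H(x)=x^3/3-x$ and $\zeta=y+\mu H(x)$. The state and costate equations become

$$\dot x=\zeta-\mu H,\quad \dot\zeta=F-x,\quad \dot q_1=\mu hq_1+q_2,\quad \dot q_2=-q_1,\quad F=K\operatorname{sgn}q_2,$$

with $q_2=p_2$. For small $\mu$, $\Gamma$ is $C^2$-close to a circle in the $(x,\zeta)$ plane, so it is convex. We integrate backwards from a point of $\Gamma$, taking $q(t_f)$ to be the inward unit normal, a positive multiple of $(-x,-y)$.

The vector $q$ has length and angular speed $1+O(\mu)$. Hence the zeros of $q_2$ are simple and spaced by $\pi+O(\mu)$, and the set where $|q_2|<\alpha$ has measure at most $C\alpha$. In particular, these extremals depend continuously on their endpoint.

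*Each such extremal is the unique optimum.* We use the standard quadratic growth estimate for bang-bang controls with simple switches [17]. Suppose that a force $\tilde F$ reaches $\Gamma$ from the same initial point by time $t_f$, and set it to zero after arrival. Let $d=\int|\tilde F-F|\,dt$. Gronwall's inequality gives $|\tilde x-x|\le Cd$.

Direct differentiation yields

$$\frac d{dt}\big[q_1(\tilde x-x)+q_2(\tilde\zeta-\zeta)\big]=-|q_2|\,|\tilde F-F|-\mu q_1\big[H(\tilde x)-H(x)-h(x)(\tilde x-x)\big].$$

The bracket on the left starts at zero, and it ends nonnegative because $\Gamma$ is convex. Moreover, $\int|q_2||\tilde F-F|\,dt\ge\alpha(d-C\alpha)$ for every $\alpha>0$, so this integral is at least $cd^2$. Therefore $0\le(C\mu-c)d^2$, and $d=0$ for small $\mu$.

*They start from every required amplitude.* Let the endpoint range over the open upper half of $\Gamma$. These extremals have $\lambda>0$, lie outside $\Gamma$ and end by braking. By interlacing, switches and turning points alternate as we go backwards, beginning with a switch. The amplitude $\xi_n$ of the $n$th turning point depends continuously on the endpoint.

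As the endpoint tends to $(A,0)$ or $(-A,0)$, the extremal tends to a critical trajectory. In the first case, its $n$th switch tends to the turning point of amplitude $c_n$. In the second, its first switch merges with the endpoint, so its $n$th switch tends to amplitude $c_{n-1}$.

The $n$th turning point lies between the $n$th and $(n+1)$th switches, so it must tend to the limit of one of them. At this turning point, $\dot y=F-x$ has the sign of $F$. At the start of a critical bang, where $|x|>K$, it has the opposite sign. This excludes the limit of the $(n+1)$th switch.

Thus $\xi_n$ has limits $c_{n-1}$ and $c_n$, and it takes every value between them. By symmetry, each $a\in(c_{n-1},c_n)$ is the starting point of an extremal with $n$ half-turns and $n+1$ bangs. That extremal is the unique optimum, as is the critical trajectory when $a=c_n$. This proves result 4.

## References

[1] A. Jenkins, Self-oscillation, Phys. Rep. **525**, 167 (2013).

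[2] F. Impens and D. Guéry-Odelin, Shortcut to synchronization in classical and quantum systems, Sci. Rep. **13**, 453 (2023).

[3] C. Ríos-Monje, C. A. Plata, D. Guéry-Odelin and A. Prados, Optimal synchronization to a limit cycle, Chaos **34**, 103146 (2024).

[4] C. Ríos-Monje, C. A. Plata, D. Guéry-Odelin and A. Prados, Time-optimal synchronisation to self-sustained oscillations under bounded control, arXiv:2507.19560.

[5] E. B. Lee and L. Markus, *Foundations of Optimal Control Theory* (Wiley, New York, 1967).

[6] E. M. James, Time optimal control and the Van der Pol oscillator, J. Inst. Math. Appl. **13**, 67 (1974).

[7] J. Kuben, Time-optimal control of two-dimensional systems and regular synthesis, Math. Slovaca **40**, 303 (1990).

[8] F. L. Chernousko, L. D. Akulenko and B. N. Sokolov, *Control of Oscillations* (Nauka, Moscow, 1980).

[9] A. Bombrun and J.-B. Pomet, The averaged control system of fast oscillating control systems, arXiv:1112.0983.

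[10] A. Fedorov and A. Ovseevich, Asymptotic control theory for a system of linear oscillators, arXiv:1308.6090.

[11] A. Ovseevich, Complexity of the minimum-time damping of a physical pendulum, arXiv:1311.5729.

[12] D. Liberzon, *Calculus of Variations and Optimal Control Theory* (Princeton University Press, 2012).

[13] Z. Lu and O. Raz, Nonequilibrium thermodynamics of the Markovian Mpemba effect and its inverse, Proc. Natl. Acad. Sci. USA **114**, 5083 (2017).

[14] Y. Li, W. Li and X. Li, Synchronization Mpemba effect, arXiv:2611.04994.

[15] A. Gal and O. Raz, Precooling strategy allows exponentially faster heating, Phys. Rev. Lett. **124**, 060602 (2020).

[16] E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed. (Springer, Berlin, 2006).

[17] U. Felgenhauer, On stability of bang-bang type controls, SIAM J. Control Optim. **41**, 1843 (2003).
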